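\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ea}{\mathcal{E}_{\mathrm{aff}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Exact worst-case bounds on asymptotic regularity\\ for methods with two resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
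Dinis and Pinto computed quasi-rates of asymptotic regularity for a method of alternating resolvents, which approximates a common zero of two maximal monotone operators. We study how far such bounds can be improved by any deterministic method in an infinite-dimensional Hilbert space. A method makes $n$ rounds, in each of which it evaluates the two resolvents with one adaptively chosen step size. Its error is the quadratic mean of the two unit-step residuals, divided by the initial distance to the common zeros. If the step sizes add up to at most $\Gamma>1$, the optimal worst-case error is at least $1/(2\sqrt\Gamma)$, with equality if and only if $\Gamma\le\cot^2\frac{\pi}{2n+2}$. For unrestricted step sizes it is $1/(2n+1)$. Under arbitrary upper bounds $t_k\geq1$ on the individual step sizes, we determine it exactly for affine operators and within a factor $7/2$ in general. The constants come from an extremal problem for polygons inscribed in a sphere.
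\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how much asymptotic regularity can be gained by sharpening the analysis of the method of alternating resolvents, or by replacing it with another method.

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $\A,\B$ are maximal monotone operators on $H$ whose set $S$ of common zeros is nonempty. Given $u,y_0\in H$, weights $\alpha_n,\lambda_n\in(0,1)$ and step sizes $\beta_n,\mu_n>0$, consider
\begin{equation}\label{MAR}\tag{\textsf{MAR}$^\star$}
\begin{cases}
y_{2n+1}=J^\A_{\beta_n}(\alpha_nu+(1-\alpha_n)y_{2n})\\
y_{2n+2}=J^\B_{\mu_n}(\lambda_nu+(1-\lambda_n)y_{2n+1}).
\end{cases}
\end{equation}
Boikanyo and Moro\c{s}anu \cite{BM12,BM13} proved its strong convergence under mild conditions, and Dinis and Pinto \cite{DP} made their proofs quantitative. Two of the hypotheses in \cite{DP}, called $(Q_4)$ and $(Q_5)$ there, say that $1/R\le\beta_n,\mu_n\le t(n)$ for a nondecreasing function $t$. Residuals are measured with the resolvents of step size $1/R$. After rescaling the operators we may take $R=1$, and we write $J^\A:=J^\A_1$ and $J^\B:=J^\B_1$. Along with rates of metastability, Dinis and Pinto obtain a \emph{quasi-rate of asymptotic regularity} \cite[Remark~3.9]{DP}, that is, a functional $\Phi$ such that
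\begin{equation}\label{e:quasi}
\forall k\in\N\ \forall f:\N\to\N\ \exists n\le\Phi(k,f)\ \forall m\in[n,f(n)]\ \Bigl(\max\{\norm{y_m-J^\A y_m},\norm{y_m-J^\B y_m}\}\le\frac1{k+1}\Bigr).
\end{equation}

For one operator the limits of such results are known. Halpern-type iterations have linear rates \cite{SS,CL}. With $n$ evaluations of $J^\A$ the residual can be reduced to $1/(n+1)$ times the initial distance \cite{Kim,Lieder}, and Park and Ryu \cite{PR} proved that no deterministic method does better (see also \cite{JSY}). For two mappings, Leu\c{s}tean and Pinto \cite[Proposition~3.9]{LP} obtained quadratic rates for the individual residuals of a related alternating iteration. We know of no published lower bound that applies to all methods for two operators, except those inherited from one operator or from linear equations \cite{Nem}.

We work with the residual
\[
r(x):=\Bigl(\tfrac12\norm{x-J^\A x}^2+\tfrac12\norm{x-J^\B x}^2\Bigr)^{1/2}.
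\]
The maximum in \eqref{e:quasi} lies between $r$ and $\sqrt2\,r$. A \emph{method with $n$ rounds} starts from $u$. In round $k$ it chooses a step size $\gamma_k>0$ and two points $z_k^\A,z_k^\B\in H$, and it is told $J^\A_{\gamma_k}z^\A_k$ and $J^\B_{\gamma_k}z^\B_k$. At the end it outputs a point $x$. All choices are arbitrary deterministic functions of the earlier answers. A method may ignore an answer, so sequential evaluations with different step sizes are covered. For instance, $y_n$ is the output of $n$ rounds.

For $C\subset[0,\infty)^n$, a \emph{$C$-method} is one for which $(\gamma_1,\dots,\gamma_n)$ always lies in $C$. Let $\E(C)$ be the infimum of all $\varepsilon$ such that some $C$-method guarantees
\[
r(x)\le\varepsilon\dist(u,S)\quad\text{for all }\A,\B.
\]
Define $\Ea(C)\le\E(C)$ in the same way for \emph{affine} operators, by which we mean those whose graphs are affine subspaces. Our main results are the following.

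\begin{theorem}\label{t:general}
Let $n\ge1$.
\begin{enumerate}[$(i)$]
\item Let $\Gamma>1$ and $C=\{\gamma\in[0,\infty)^n:\gamma_1+\dots+\gamma_n\le\Gamma\}$. Then $\E(C)\ge\frac1{2\sqrt\Gamma}$, and
\[
\E(C)=\frac1{2\sqrt\Gamma}\quad\Longleftrightarrow\quad\Gamma\le\cot^2\frac{\pi}{2n+2}.
\]
\item $\E([0,\infty)^n)=\dfrac1{2n+1}$.
\item If $t$ is an integer with $1\le t\le\frac n2+1$, then
\[
\frac1{2\sqrt{nt}}\le\E([0,t]^n)\le\frac1{2\sqrt{nt-(t-1)^2}}.
\]
\item Let $t_1,\dots,t_n\ge1$, let $C=\prod_k[0,t_k]$, and let $L$ be the positive solution of $\sum_k\min\{t_k,L\}=L^2$. Then $\frac2{7L}\le\E(C)\le\frac1L$.
\end{enumerate}
\end{theorem}

For affine operators the exact value can be given for all such bounds $t_k$. Put $\omega(\tau):=\sqrt{\tau(1-\tau)}$.

\begin{theorem}\label{t:affine}
Let $t_1,\dots,t_n\ge1$ and $C=\prod_k[0,t_k]$. Then, with $h_k:=\tau_k-\tau_{k-1}$,
\begin{equation}\label{e:formula}
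\frac1{2\Ea(C)}=\max_{0\le\tau_0\le\dots\le\tau_n\le1}\Bigl(\omega(\tau_n)+\sum_{k=1}^n\min\Bigl\{\sqrt{h_k(t_k-h_k)},\ \omega(\tau_{k-1})+\omega(\tau_k)\Bigr\}\Bigr).
\end{equation}
\end{theorem}

All lower bounds allow adaptive step sizes, while all upper bounds come from one explicit iteration whose step sizes are fixed in advance. As a consequence we find the optimal order of a rate of asymptotic regularity under $(Q_5)$. Some choice of the parameters in \eqref{MAR} achieves this order if and only if $t$ is bounded.

Several ingredients are borrowed. The lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}, as in \cite{PR}, together with Parrott's extension theorem \cite{Parrott} and duality for Gram matrices, as in performance estimation \cite{DT}. The upper bounds are proved in Pierra's product space \cite{Pierra}. They compare every point with the last one, a pattern used for the dual Halpern iteration in \cite{YKSR}. The upper bound in $(iii)$ for $t=1$ can also be read off from the analysis of Halpern's iteration in \cite{Lieder}. The number $1/(2n+1)$ is the Chebyshev constant familiar from linear equations (cf.\ \cite{Nem}).

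The paper is organized as follows. Section~\ref{s:prelim} collects the tools and introduces the polygons. Section~\ref{s:lower} bounds every method in terms of the longest polygon, and Section~\ref{s:upper} turns inscribed polygons into methods. In Section~\ref{s:rates} we deduce the two theorems and return to \eqref{MAR}. Section~\ref{s:final} discusses what remains open.

\section{Preliminaries}\label{s:prelim}

\subsection{Monotone operators and contractions}

We refer to \cite{BC} for monotone operators and their resolvents $J^\A_\gamma=(\Id+\gamma\A)^{-1}$. On pairs of vectors we use the quadratic form $F(y,a):=\ip{y,a}$. An operator is monotone when $F\ge0$ on differences of points of its graph. For pairs $X,X'$ and every $\lambda\in\R$,
\begin{equation}\label{e:quad}
F((1-\lambda)X+\lambda X')=(1-\lambda)F(X)+\lambda F(X')-\lambda(1-\lambda)F(X-X').
\end{equation}
Let $\gamma>0$. Since $\norm{y+\gamma a}^2-\norm{y-\gamma a}^2=4\gamma F(y,a)$, we have $F\ge0$ on a linear space $G$ of pairs if and only if
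\begin{equation}\label{e:cayley}
y+\gamma a\mapsto y-\gamma a\qquad((y,a)\in G)
\end{equation}
is a well-defined linear \emph{contraction}, meaning a linear map of norm at most $1$. If $G$ is finite-dimensional, this contraction extends to $H$ by orthogonal projection. By Minty's theorem, $(q,0)+G$ is then contained in the graph of an affine maximal monotone operator, for any $q\in H$.

We need the following special case of Parrott's theorem.

\begin{lemma}[\cite{Parrott}]\label{l:parrott}
Let $D$ be a subspace of a Euclidean space $X$ and let $e\in X$ be a unit vector. Let $U_0:D\to X$ and $\varphi:X\to\R$ be linear contractions with $\ip{U_0v,e}=\varphi(v)$ on $D$. Then $U_0$ extends to a linear contraction $U:X\to X$ with $\ip{Uv,e}=\varphi(v)$ on $X$.
\end{lemma}
\begin{proof}
The form $[v,w]:=\ip{v,w}-\varphi(v)\varphi(w)$ is positive semidefinite, and $U_1v:=U_0v-\varphi(v)e\in e^\perp$ satisfies $\norm{U_1v}^2\le[v,v]$ on $D$. Pass to the quotient by the null space of the form and project orthogonally onto the image of $D$. This extends $U_1$ to a map $X\to e^\perp$ with the same bound. Put $Uv:=U_1v+\varphi(v)e$.
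\end{proof}

\subsection{Polygons}

\begin{lemma}\label{l:edge}
Let $0\le\tau<\tau'\le1$, $h:=\tau'-\tau$ and $\gamma>0$. The following are equivalent.
\begin{enumerate}[$(a)$]
\item $(\omega(\tau)-\omega(\tau'))^2\le h(\gamma-h)\le(\omega(\tau)+\omega(\tau'))^2$.
\item $(\gamma-1)^2\tau'(1-\tau)\le(\gamma+1)^2\tau(1-\tau')$.
\item $(1-\tau-\tau')^2\le(1-h/\gamma)(1-h\gamma)$.
\end{enumerate}
They hold for $\gamma=1$. In particular, the first inequality in $(a)$ holds whenever $\gamma\ge1$.
\end{lemma}
\begin{proof}
Put $v:=\sqrt{\tau'(1-\tau)}$ and $w:=\sqrt{\tau(1-\tau')}$. Then $v^2-w^2=h$ and $h^2+(\omega(\tau)\pm\omega(\tau'))^2=(v\pm w)^2$. So $(a)$ says that $\frac{v-w}{v+w}\le\gamma\le\frac{v+w}{v-w}$, that is, $|\gamma-1|v\le(\gamma+1)w$. This is $(b)$. Expanded, $(b)$ reads $h(\gamma+1/\gamma)\le2(v^2+w^2)$. This is $(c)$, because $2(v^2+w^2)=1+h^2-(1-\tau-\tau')^2$. For $\gamma=1$, condition $(b)$ is trivial.
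\end{proof}

\begin{definition}\label{d:polygon}
An \emph{edge} is a quadruple $(\tau,\tau',p,\gamma)$ with $0\le\tau\le\tau'\le1$ and $p,\gamma\ge0$ such that, for $h:=\tau'-\tau$,
\[
p^2+h^2\le\gamma h\qquad\text{and}\qquad p\le\omega(\tau)+\omega(\tau').
\]
A \emph{polygon} is a sequence of edges $(\tau_{k-1},\tau_k,p_k,\gamma_k)$, $1\le k\le n+1$, with
\[
\tau_{n+1}=1,\qquad\gamma_{n+1}=1,\qquad p_{n+1}=\omega(\tau_n).
\]
Its \emph{length} is $p_1+\dots+p_{n+1}$, and we write $h_k:=\tau_k-\tau_{k-1}$. It is \emph{inscribed} if every edge satisfies $h_k,p_k>0$, $p_k^2+h_k^2=\gamma_kh_k$ and the conditions of Lemma~\ref{l:edge}. For nonempty compact $C\subset[0,\infty)^n$, let $\Lambda(C)$ be the greatest length of a polygon with $(\gamma_1,\dots,\gamma_n)\in C$.
\end{definition}

The edges form a closed convex set, since the first inequality describes a second-order cone and $\omega$ is concave. The maximum $\Lambda(C)$ exists by compactness.

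\begin{remark}
On a sphere of diameter $1$ resting on a horizontal plane, the parallel at height $\tau$ has radius $\omega(\tau)$. An inscribed polygon thus describes an ascending polygonal line with vertices on the sphere which ends at the top. Its $k$-th segment rises by $h_k$ and has a horizontal projection of length $p_k$. The step size $\gamma_k$ is the squared Euclidean length of the segment divided by its rise.
\end{remark}

\section{Lower bounds for arbitrary methods}\label{s:lower}

We first obtain a lower bound from the existence of certain small configurations of vectors, one for each round. We then produce these configurations by duality.

\subsection{A conditional lower bound}

\begin{definition}
Let $V$ and $W$ be two copies of $\R^2$. For $\gamma>0$ and $\theta,\theta'\in\R$, a \emph{$(\gamma,\theta,\theta')$-block} is a triple $(d,\eta,\xi)$ with $d\in V$, $\eta\in V\oplus W$ and $\xi\in W$ such that
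\begin{equation}\label{e:block}
\ip{\eta,\xi}=\theta'-\theta\qquad\text{and}\qquad\norm{vd+w(\eta+\gamma\xi)}^2\ge4\gamma(vw+\theta'w^2)\quad\text{for all }v,w\in\R.
\end{equation}
A \emph{$\theta$-cap} is a triple $(d,\eta,\xi)$ of real numbers with $d\xi=-1$ and $\eta\xi=-\theta$. The \emph{cost} of a block or cap is $\frac14(\norm d^2+\norm{\eta+\xi}^2)$.
\end{definition}

\begin{proposition}\label{p:oracle}
Let $\theta_0=0$ and $\theta_1,\dots,\theta_n\in\R$. Fix a $(\gamma,\theta_{k-1},\theta_k)$-block for every $1\le k\le n$ and every $\gamma>0$, and fix a $\theta_n$-cap $(d_{n+1},\eta_{n+1},\xi_{n+1})$. For every $c>0$ and every method with $n$ rounds, there are affine $\A,\B$ and $q\in S$ such that the output $x$ satisfies
\[
\norm{u-q}=c\Bigl(\sum_{k=1}^{n+1}\norm{d_k}^2\Bigr)^{1/2},\qquad r(x)\ge c\Bigl(\sum_{k=1}^{n+1}\norm{\eta_k+\xi_k}^2\Bigr)^{-1/2}.
\]
Here, for $k\le n$, $(d_k,\eta_k,\xi_k)$ is the block belonging to the step size that the method uses on $\A,\B$ in round $k$. If the method outputs finitely many points, the bound can be achieved for all of them at once.
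\end{proposition}
\begin{proof}
Assume $u=0$. We answer the queries one round at a time. After round $k$ we will have a finite-dimensional subspace $E_k\subset H$, isometric copies of the first $k$ blocks in mutually orthogonal subspaces of $E_k$, and a finite set $M_k\subset E_k\times E_k$. Let $\sigma_k$ be the reflection of $H$ which equals $-\Id$ on the sum of the $k$ copies of $W$ and $\Id$ on its orthogonal complement.

A \emph{completion at stage $k$} is a triple
\[
(d,\eta,\xi)=\sum_{j\le k}(d_j,\eta_j,\xi_j)+(d_*e,\eta_*e,\xi_*e),
\]
where $e\perp E_k$ is a unit vector and $(d_*,\eta_*,\xi_*)$ is a $\theta_k$-cap. Every completion satisfies
\begin{equation}\label{e:completion}
\ip{\eta,\xi}=0,\qquad\ip{d,\xi}=-1.
\end{equation}
We maintain the following property for all completions at stage $k$.
\begin{equation}\tag{$I_k$}
F\ge0\text{ on the linear span of }(\eta,\xi)\text{ and the pairs }(y-cd,a)\text{ with }(y,a)\in M_k.
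\end{equation}
An element of this span has the form $(y-vcd+w\eta,\ a+w\xi)$ with $y,a\in E_k$. By \eqref{e:completion}, the value of $F$ at it is
\[
\ip{y-vcd+w\eta,a}+w\ip{y,\xi}+cvw.
\]
This depends on $d,\eta,\xi$ only through their projections onto $E_k$. So if $(I_k)$ holds for one completion, it holds for every triple which satisfies \eqref{e:completion} and has the same projections onto $E_k$. We start with $E_0=\{0\}$ and $M_0=\emptyset$.

\emph{Round $k$.} Suppose that the method chooses $\gamma,z^\A,z^\B$. Let $E$ be the span of $E_{k-1}$, $z^\A$ and $z^\B$. Place the $k$-th block for $\gamma$ in a copy of $V\oplus W$ orthogonal to $E$, and let $E_k$ be the sum of $E$ and this copy. Take any completion at stage $k$ and put $X:=E_k\oplus\R e$. Let $G$ be the span of $(\eta,\xi)$ and the pairs $(y-cd,a)$ with $(y,a)\in M_{k-1}$. By $(I_{k-1})$ and the observation above, $F\ge0$ on $G$. Let $U_0$ be the contraction \eqref{e:cayley}.

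For $z\in E$ and $v,w\in\R$, \eqref{e:block} and the definition of a cap give
\begin{align*}
\norm{z+vd+w(\eta+\gamma\xi)}^2&\ge\norm{vd_k+w(\eta_k+\gamma\xi_k)}^2+(vd_*+w\eta_*+w\gamma\xi_*)^2\\
&\ge4\gamma(vw+\theta_kw^2)+(vd_*+w\eta_*+w\gamma\xi_*)^2\\
&=(vd_*+w\eta_*-w\gamma\xi_*)^2.
\end{align*}
Hence there is a linear contraction $\varphi:X\to\R$ which vanishes on $E$ and satisfies $\varphi(d)=d_*$ and $\varphi(\eta+\gamma\xi)=\eta_*-\gamma\xi_*$. The identity $\ip{y-\gamma a,e}=\varphi(y+\gamma a)$ holds on the generators of $G$, and so on $G$. Let $U$ be the extension of $U_0$ given by Lemma~\ref{l:parrott}.

Both $z^\A$ and $\sigma_kz^\B$ lie in $E$. For each of these two points $z$, put
\[
a:=\frac1{2\gamma}(\Id-U)(z-cd),\qquad y:=z-\gamma a.
\]
Since $\ip{U(z-cd),e}=-cd_*=\ip{z-cd,e}$, we have $a,y\in E_k$. Add the two pairs $(y,a)$ to $M_{k-1}$ to form $M_k$. The new pairs $(y-cd,a)$ and the space $G$ all lie in $\{(y',a'):U(y'+\gamma a')=y'-\gamma a'\}$. This is a linear space on which $F\ge0$, so $(I_k)$ holds. We answer the query $z^\A$ with the first point $y$, and the query $z^\B$ with the image under $\sigma_k$ of the second.

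\emph{The operators.} After round $n$, take the completion with the prescribed cap and with $e$ orthogonal also to all outputs. Put $q:=cd$ and $\sigma:=\sigma_n$. By $(I_n)$ there is an affine maximal monotone $\A$ whose graph contains $M_n$ and the line $(q,0)+\R(\eta,\xi)$. Let $\B:=\sigma\A\sigma$. As $\sigma q=q$, we have $q\in S$, and $\norm q$ is as claimed. Moreover, $\sigma=\sigma_k$ on $E_k$ and $J^\B_\gamma=\sigma J^\A_\gamma\sigma$. So all our answers were the true values of the resolvents.

The form $F$ is nonnegative on the linear space $\operatorname{gra}\A-(q,0)$ and vanishes at its element $(\eta,\xi)$. It follows that
\[
\ip{y-q,\xi}+\ip{a,\eta}=0\qquad\text{for all }(y,a)\in\operatorname{gra}\A.
\]
Put $a:=x-J^\A x$ and $b:=x-J^\B x$. Applying the identity to $(x-a,a)$ and $(\sigma x-\sigma b,\sigma b)$ and adding, we get
\[
\ip{x+\sigma x,\xi}+2c=\ip{a+\sigma b,\xi-\eta}.
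\]
The vector $x+\sigma x$ is orthogonal to $e$ and to all copies of $W$, hence to $\xi$. Therefore $2c\le(\norm a+\norm b)\norm{\xi-\eta}\le2r(x)\norm{\xi+\eta}$, where we used $\ip{\eta,\xi}=0$.
\end{proof}

\subsection{From polygons to blocks}

\begin{lemma}\label{l:dual}
\begin{enumerate}[$(i)$]
\item The infimum of the costs of $(\gamma,\theta,\theta')$-blocks is at most
\[
\max\{p+\tau'\theta'-\tau\theta:(\tau,\tau',p,\gamma)\text{ is an edge}\}.
\]
\item There is a $\theta$-cap of cost $\max_{0\le\tau\le1}(\omega(\tau)-\tau\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Write $\eta=\eta_V+\eta_W$. The Gram matrices of $(d,\eta_V)$ and $(\eta_W,\xi)$ range over all pairs of positive semidefinite $2\times2$ matrices. In terms of them the cost is linear, and \eqref{e:block} consists of a linear equation and a linear matrix inequality. This semidefinite program is bounded below. It is also strictly feasible, as one sees by taking the diagonal entries large.

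By strong duality (see e.g.\ \cite{VB}), there are $\tau\in\R$ and a positive semidefinite matrix $Z=\left(\begin{smallmatrix}g&p\\p&h\end{smallmatrix}\right)$ such that the value of the program is the infimum, over all $d,\eta,\xi$, of
\[
\tfrac14(\norm d^2+\norm{\eta+\xi}^2)-\tau\ip{\eta,\xi}-\tfrac1{4\gamma}\bigl(g\norm d^2+2p\ip{d,\eta}+h\norm{\eta+\gamma\xi}^2\bigr)+p+h\theta'+\tau(\theta'-\theta).
\]
The infimum is finite, so the quadratic part is nonnegative and the value is $p+\tau'\theta'-\tau\theta$, where $\tau':=\tau+h$. It remains to show that $(\tau,\tau',|p|,\gamma)$ is an edge.

Nonnegativity in $(d,\eta_V)$ says that $\gamma I-Z$ is positive semidefinite. Hence $p^2\le gh$ and $p^2\le(\gamma-g)(\gamma-h)$. Since $g\le\gamma-h$ or $\gamma-g\le h$, we get $p^2\le h(\gamma-h)$. Nonnegativity in $(\eta_W,\xi)$ says that
\[
\begin{pmatrix}1-h/\gamma&1-\tau-\tau'\\1-\tau-\tau'&1-h\gamma\end{pmatrix}
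\]
is positive semidefinite. Hence $h\le1$ and $(1-\tau-\tau')^2\le(1-h/\gamma)(1-h\gamma)\le(1-h)^2$, which gives $\tau\ge0$ and $\tau'\le1$. If $h=0$, then $p=0$. If $h>0$, then Lemma~\ref{l:edge} gives $|p|\le\omega(\tau)+\omega(\tau')$.

$(ii)$ Take $\xi:=(1+\theta^2)^{1/4}$, $d:=-1/\xi$ and $\eta:=-\theta/\xi$. The cost is $\frac12(\sqrt{1+\theta^2}-\theta)$. The substitution $\tau=\frac12(1-\cos\alpha)$ shows that this is the stated maximum.
\end{proof}

\begin{theorem}\label{t:lower}
Let $C\subset[0,\infty)^n$ be compact and convex, let $\Lambda'>\Lambda(C)$ and let $N>0$. For every $C$-method with finitely many outputs, there are affine $\A,\B$ and $q\in S$ with $0<\norm{u-q}\le N$ such that every output $x$ satisfies
\[
r(x)\ge\frac{\norm{u-q}}{2\Lambda'}\qquad\text{and}\qquad r(x)\ge\frac N{4\Lambda'}.
\]
In particular, $\Ea(C)\ge1/(2\Lambda(C))$.
\end{theorem}
\begin{proof}
Let $\mathcal K$ be the set of all families consisting of a vector $\gamma\in C$, edges $(\tau_k^-,\tau_k^+,p_k,\gamma_k)$ for $1\le k\le n$, and a number $\tau^-_{n+1}\in[0,1]$. This set is compact and convex. The function
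\[
\sum_{k=1}^np_k+\omega(\tau_{n+1}^-)+\sum_{k=1}^n\theta_k(\tau_k^+-\tau_{k+1}^-)
\]
is continuous and concave on $\mathcal K$, and affine in $\theta\in\R^n$. Its infimum over $\theta$ is $-\infty$ unless the edges fit together, and in that case it is the length of the resulting polygon. By the minimax theorem \cite{Sion}, there is a $\theta$ for which its maximum over $\mathcal K$ is less than $\Lambda'$.

Put $\theta_0:=0$. For fixed $\gamma\in C$, the maximum over the remaining variables is the sum of the $n+1$ maxima in Lemma~\ref{l:dual}. Choose the cap from that lemma, and choose all blocks with costs within a sufficiently small fixed amount of the infimum. Then the total cost is at most $\Lambda'$ for every $\gamma\in C$ with positive entries.

Apply Proposition~\ref{p:oracle} with $c:=N/(2\sqrt{\Lambda'})$. It gives $\norm{u-q}=cD$ and $r(x)\ge c/\Xi$, where $D,\Xi>0$ and $D^2+\Xi^2\le4\Lambda'$. The claims follow from $D\Xi\le2\Lambda'$ and $D,\Xi\le2\sqrt{\Lambda'}$.
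\end{proof}

\section{A method for every inscribed polygon}\label{s:upper}

Fix an inscribed polygon of length $\Lambda$, and translate so that $u=0$. We use the constants
\[
T_k:=1-\tau_k,\qquad s_k:=\frac{p_k}{h_k},\qquad P_k:=\sum_{j>k}p_j,\qquad\kappa_k:=1+\frac{T_{k-1}s_k-P_{k-1}}\Lambda.
\]
Note that $\kappa_k>0$, $\kappa_{n+1}=1$ and $\gamma_k/h_k=1+s_k^2$.

Give $H\times H$ the inner product $\frac12\ip{v_1,w_1}+\frac12\ip{v_2,w_2}$ and identify $H$ with the diagonal. Write $\bar v$ for the projection of $v$ onto the diagonal, and $v^\perp:=v-\bar v$. Let $J_\gamma$ be the resolvent of $\A\times\B$. One round is one evaluation of $J_\gamma$, and $r(x)=\norm{x-J_1x}$ for $x\in H$.

\begin{definition}\label{d:method}
Let $Y_0=G_0=b_0=0$ and $z_1=0$. For $1\le k\le n+1$ define the following, where the first line is used only for $k\ge2$.
\begin{align*}
\kappa_kz_k&:=\bar Y_{k-1}+(\gamma_k-2T_{k-1})\bar G_{k-1}-2T_{k-1}s_kb_{k-1}+\frac{1-\gamma_k}{2\tau_{k-1}}(Y_{k-1}-G_{k-1})^\perp,\\
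w_k&:=J_{\gamma_k}z_k,\qquad a_k:=(z_k-w_k)/\gamma_k,\\
(Y_k,G_k)&:=(Y_{k-1},G_{k-1})+\frac{h_k}{T_{k-1}}\bigl(\kappa_k(w_k,a_k)-(Y_{k-1},G_{k-1})\bigr),\\
b_k&:=b_{k-1}+s_k(\bar G_k-\bar G_{k-1}).
\end{align*}
The output is $x:=z_{n+1}$.
\end{definition}

Since $\gamma_{n+1}=1$, the output lies on the diagonal. It is available after $n$ rounds, and the last evaluation serves only in the analysis. We have $(Y_{n+1},G_{n+1})=(w_{n+1},a_{n+1})$ and $r(x)=\norm{a_{n+1}}$.

\begin{theorem}\label{t:upper}
Assume that $\A$ and $\B$ are affine, or that $s_1\ge s_2\ge\dots\ge s_{n+1}$. Then
\[
r(x)\le\frac{\dist(u,S)}{2\Lambda}.
\]
\end{theorem}

Fix $q\in S$. Write $\Delta Y_k:=Y_k-Y_{k-1}$, and similarly for other sequences. We estimate
\[
\Sigma:=\sum_{k=1}^{n+1}\frac1{h_k}\Bigl\langle\Delta Y_k-\frac{p_k}\Lambda q,\ \Delta G_k\Bigr\rangle
\]
from both sides.

\subsection{First estimate}

\begin{lemma}\label{l:first}
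Under either assumption of Theorem~\ref{t:upper}, $\Sigma\ge0$.
\end{lemma}
\begin{proof}
Put $X_k:=(w_k-q,a_k)$, $X:=X_{n+1}$ and $Z_k:=(Y_k-(1-P_k/\Lambda)q,\ G_k)$. By the choice of $\kappa_k$,
\[
Z_k=\Bigl(1-\frac{h_k}{T_{k-1}}\Bigr)Z_{k-1}+\frac{h_k}{T_{k-1}}\kappa_kX_k.
\]
Also $Z_0=0$, $Z_{n+1}=X$ and $\Sigma=\sum_kF(\Delta Z_k)/h_k$. For $k\le n$, \eqref{e:quad} gives
\[
\frac{F(\Delta Z_k)}{h_k}=\frac{F(Z_{k-1}-X)}{T_{k-1}}-\frac{F(Z_k-X)}{T_k}+\frac{h_k}{T_{k-1}T_k}F(\kappa_kX_k-X).
\]
The last term of $\Sigma$ is $F(Z_n-X)/T_n$. Hence
\begin{equation}\label{e:star}
\Sigma=\frac{F(X)}{T_0}+\sum_{k=1}^n\frac{h_k}{T_{k-1}T_k}F(\kappa_kX_k-X).
\end{equation}
If the operators are affine, then all $X_k$ lie in the linear space $\operatorname{gra}(\A\times\B)-(q,0)$, on which $F\ge0$. This settles the first case.

Suppose that $(s_k)$ is nonincreasing. Then $P_{k-1}=\sum_{j\ge k}s_jh_j\le s_kT_{k-1}$, so $\kappa_k\ge1$. By monotonicity, $F(X_k)$, $F(X)$ and $F(X_k-X)$ are nonnegative. So \eqref{e:quad} gives
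\[
F(\kappa_kX_k-X)=\kappa_kF(X_k-X)+\kappa_k(\kappa_k-1)F(X_k)-(\kappa_k-1)F(X)\ge-(\kappa_k-1)F(X).
\]
Finally,
\[
\frac{h_k(\kappa_k-1)}{T_{k-1}T_k}=\frac1\Lambda\Bigl(\frac{P_{k-1}}{T_{k-1}}-\frac{P_k}{T_k}\Bigr).
\]
As $P_0=\Lambda$, \eqref{e:star} yields $\Sigma\ge F(X)P_n/(\Lambda T_n)\ge0$.
\end{proof}

\subsection{Second estimate}

\begin{lemma}\label{l:second}
$\Sigma\le\norm q^2/(4\Lambda^2)-\norm{a_{n+1}}^2$.
\end{lemma}
\begin{proof}
By Definition~\ref{d:method},
\begin{equation}\label{e:incr}
\Delta Y_k+\gamma_k\Delta G_k=\frac{h_k}{T_{k-1}}(\kappa_kz_k-Y_{k-1}-\gamma_kG_{k-1}).
\end{equation}
We split $\Sigma$ into the contributions of the diagonal and of its orthogonal complement.

The diagonal part of the right side of \eqref{e:incr} is $-2h_k(\bar G_{k-1}+s_kb_{k-1})$. Since $\gamma_k/h_k=1+s_k^2$ and $\Delta b_k=s_k\Delta\bar G_k$,
\[
\frac1{h_k}\Bigl\langle\Delta\bar Y_k-\frac{p_k}\Lambda q,\Delta\bar G_k\Bigr\rangle=\norm{\bar G_{k-1}}^2-\norm{\bar G_k}^2+\norm{b_{k-1}}^2-\norm{b_k}^2-\frac{\ip{q,\Delta b_k}}\Lambda.
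\]
So the diagonal contributes
\[
-\norm{\bar a_{n+1}}^2-\norm{b_{n+1}}^2-\frac{\ip{q,b_{n+1}}}\Lambda\le\frac{\norm q^2}{4\Lambda^2}-\norm{\bar a_{n+1}}^2.
\]

For the complement, put $e_k:=(Y_k+G_k)^\perp$ and $f_k:=(Y_k-G_k)^\perp$. Then $e_0=f_0=e_{n+1}=0$ and $f_{n+1}=-2a_{n+1}^\perp$. Reading $0/0$ as $0$, let
\[
\Psi_k:=\frac{\norm{e_k}^2}{T_k}+\frac{\norm{f_k}^2}{\tau_k},
\]
so that $\Psi_0=0$ and $\Psi_{n+1}=4\norm{a_{n+1}^\perp}^2$. As $4\ip{\Delta Y_k^\perp,\Delta G_k^\perp}=\norm{\Delta e_k}^2-\norm{\Delta f_k}^2$, it suffices to prove that
\begin{equation}\label{e:pot}
\frac{\norm{\Delta e_k}^2-\norm{\Delta f_k}^2}{h_k}+\Psi_k-\Psi_{k-1}\le0.
\end{equation}
Put $\hat e:=\Delta e_k+h_ke_{k-1}/T_{k-1}$ and $\hat f:=\Delta f_k-h_kf_{k-1}/\tau_{k-1}$. The component of \eqref{e:incr} orthogonal to the diagonal says that
\[
(\gamma_k+1)\hat e=(\gamma_k-1)\hat f.
\]
If $\tau_{k-1}$ and $T_k$ are positive, completing squares shows that the left side of \eqref{e:pot} is
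\[
\frac1{h_k}\Bigl(\frac{T_{k-1}}{T_k}\norm{\hat e}^2-\frac{\tau_{k-1}}{\tau_k}\norm{\hat f}^2\Bigr).
\]
This is nonpositive by condition $(b)$ of Lemma~\ref{l:edge}. If $\tau_{k-1}=0$ or $T_k=0$, then $(b)$ forces $\gamma_k=1$, so $\hat e=0$ and the terms in \eqref{e:pot} involving $e$ cancel. Those involving $f$ still add up to $-\tau_{k-1}\norm{\hat f}^2/(h_k\tau_k)\le0$.
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Lemmas~\ref{l:first} and \ref{l:second} give $r(x)=\norm{a_{n+1}}\le\norm{u-q}/(2\Lambda)$ for every $q\in S$.
\end{proof}

\section{Optimal constants and rates}\label{s:rates}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{t:affine}]
Maximizing over the $p_k$ and $\gamma_k$ for fixed heights $\tau_k$ shows that the right side of \eqref{e:formula} is $\Lambda(C)$. By Theorem~\ref{t:lower}, $\Ea(C)\ge1/(2\Lambda(C))$.

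Conversely, let $0<\tau_0<\dots<\tau_n<1$. Let $p_k$ be the $k$-th minimum in \eqref{e:formula}, and put $\gamma_k:=h_k+p_k^2/h_k\le t_k$. Lemma~\ref{l:edge} with $\gamma=1$, together with $t_k\ge1$, gives $p_k^2\ge h_k(1-h_k)$. So $\gamma_k\ge1$ and the polygon is inscribed. By continuity, the lengths of these polygons come arbitrarily close to $\Lambda(C)$. Now apply Theorem~\ref{t:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
If $\Gamma\ge1$, every polygon with $\gamma_1+\dots+\gamma_n\le\Gamma$ satisfies, by the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cs}
\sum_{k=1}^{n+1}p_k\le\sum_{k=1}^{n+1}\sqrt{h_k(\gamma_k-h_k)}\le\sqrt{(1-\tau_0)(\Gamma+\tau_0)}\le\sqrt\Gamma.
\end{equation}
With Theorem~\ref{t:lower}, this gives the lower bounds in $(i)$ and $(iii)$.

$(i)$ Let $\cot\phi=\sqrt\Gamma$ with $0<\phi<\pi/4$. The condition on $\Gamma$ is then $(n+1)\phi\ge\pi/2$. Write $\tau_k=\sin^2\phi_k$ with $\phi_k\in[0,\pi/2]$, and put $\delta_k:=\phi_k-\phi_{k-1}$ and $\psi_k:=\phi_k+\phi_{k-1}$. Then
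\begin{equation}\label{e:trig}
h_k=\sin\psi_k\sin\delta_k,\quad\omega(\tau_k)+\omega(\tau_{k-1})=\sin\psi_k\cos\delta_k,\quad\omega(\tau_k)-\omega(\tau_{k-1})=\cos\psi_k\sin\delta_k.
\end{equation}

Suppose that $\E(C)=1/(2\sqrt\Gamma)$. By Theorem~\ref{t:lower} we have $\Lambda(C)\ge\sqrt\Gamma$, so some polygon gives equality throughout \eqref{e:cs}. This forces $\tau_0=0$ and $p_k=\sqrt\Gamma\,h_k$ for all $k$. By \eqref{e:trig}, the inequality $p_k\le\omega(\tau_{k-1})+\omega(\tau_k)$ then gives $\delta_k\le\phi$. Since the $\delta_k$ add up to $\pi/2$, we obtain $(n+1)\phi\ge\pi/2$.

Conversely, suppose that $(n+1)\phi\ge\pi/2$, so that $n\ge2$. Take $\phi_0=0$ and $\phi_{n+1}=\pi/2$, and let $\phi_1,\dots,\phi_n$ be equally spaced from $\phi$ to $\pi/2-\phi$. Then $0<\delta_k\le\phi$ and $\phi\le\psi_k\le\pi-\phi$. Put $p_k:=\sqrt\Gamma\,h_k$ and $\gamma_k:=(\Gamma+1)h_k$. By \eqref{e:trig}, condition $(a)$ of Lemma~\ref{l:edge} holds for every edge. Also $\gamma_{n+1}=1$, $p_{n+1}=\omega(\tau_n)$ and $\gamma_1+\dots+\gamma_n=\Gamma$. This inscribed polygon has length $\sqrt\Gamma$ and constant $s_k$, so Theorem~\ref{t:upper} applies.

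$(ii)$ Apply Proposition~\ref{p:oracle} with all $\theta_k=0$, with blocks satisfying $\eta=0$ and $\norm d^2=\norm\xi^2=2$, and with the cap $(-1,0,1)$. These are blocks for every $\gamma$, because $2v^2+2\gamma^2w^2\ge4\gamma vw$. Both sums in the proposition equal $2n+1$, so $r(x)\ge\norm{u-q}/(2n+1)$.

For the upper bound take $\tau_k:=\frac12-(n-k)\varepsilon$ for $0\le k\le n$, and $p_k:=2\omega(\tau_0)$ and $\gamma_k:=\varepsilon+p_k^2/\varepsilon$ for $1\le k\le n$. For small $\varepsilon>0$ this polygon is inscribed, with $s_1=\dots=s_n\ge1=s_{n+1}$. Its length tends to $n+\frac12$ as $\varepsilon\to0$.

$(iii)$ Put $\gamma_k:=\min\{t,k,n+2-k\}$ for $1\le k\le n+1$. These numbers add up to $\Gamma+1$, where $\Gamma:=nt-(t-1)^2$. Let $\tau_0:=0$, $h_k:=\gamma_k/(\Gamma+1)$ and $p_k:=\sqrt\Gamma\,h_k$. The step sizes $1,\dots,\gamma_k-1$ occur both before and after position $k$. So $\tau_{k-1}$ and $1-\tau_k$ are both at least $(\gamma_k-1)h_k/2$, which means that
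\[
(\gamma_k-1)\tau_k\le(\gamma_k+1)\tau_{k-1}\quad\text{and}\quad(\gamma_k-1)(1-\tau_{k-1})\le(\gamma_k+1)(1-\tau_k).
\]
The product of these inequalities is condition $(b)$. The polygon is therefore inscribed. It has length $\sqrt\Gamma$ and constant $s_k$.

$(iv)$ The function $\ell\mapsto\ell^{-2}\sum_k\min\{t_k,\ell\}$ is continuous, decreases strictly to $0$, and has the value $n$ at $1$. So $L$ is well defined and $L\ge1$. Let $j$ be the number of indices with $t_k>L$. The other $t_k$ add up to $L(L-j)$. Use $p_k\le1$ for the former indices, the Cauchy--Schwarz inequality for the latter, and $p_{n+1}\le\frac12$. This gives
\begin{equation}\label{e:L}
\Lambda(C)\le j+\sqrt{L(L-j)}+\tfrac12\le j+(L-j)+\tfrac L4+\tfrac12\le\tfrac74L,
\end{equation}
and the lower bound follows from Theorem~\ref{t:lower}.

For the upper bound put $\tau_0:=\frac14$ and, for $1\le k\le n$,
\[
\gamma_k:=\min\{t_k,L\},\qquad h_k:=\frac{\gamma_k}{4L^2},\qquad p_k:=h_k\sqrt{4L^2-1}.
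\]
Then $\tau_n=\frac12$, $\gamma_k\ge1$ and $p_k\le\frac12\le\omega(\tau_{k-1})+\omega(\tau_k)$. So the polygon is inscribed, with $s_1=\dots=s_n\ge1=s_{n+1}$. Its length is $\frac14\sqrt{4L^2-1}+\frac12\ge L/2$.
\end{proof}

\begin{remark}
At the threshold in $(i)$ we have $\phi=\pi/(2n+2)$, and the optimal step sizes constructed above are
\[
\gamma_k=\frac{\sin((2k-1)\phi)}{\sin\phi}.
\]
They start at $1$, grow to about $2n/\pi$, and then decrease again.
\end{remark}

\subsection{Relation with the method of alternating resolvents}

Let $t:\N\to\N\setminus\{0\}$ be nondecreasing. A \emph{$t$-iteration} is a method with rounds $i=0,1,2,\dots$ whose step size in round $i$ is at most $t(i)$, and which outputs a point $x_n$ after the first $n$ rounds, for every $n$. Under $(Q_5)$, the iteration \eqref{MAR} with $y_0=u$ is an example. For $N\in\N\setminus\{0\}$ define
\[
\rho(k):=\min\Bigl\{n:\sum_{i<n}\min\{t(i),N(k+1)\}\ge N^2(k+1)^2\Bigr\}.
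\]

\begin{corollary}\label{c:rate}
\begin{enumerate}[$(i)$]
\item There is a $t$-iteration, independent of $N$ and with all step sizes at least $1$, such that $r(x_n)\le\frac1{k+1}$ whenever $\dist(u,S)\le N$ and $n\ge4\rho(k)$.
\item Suppose that the outputs of some $t$-iteration satisfy \eqref{e:quasi}, with the same $\Phi$, for all affine $\A,\B$ with $\dist(u,S)\le N$. Then $\Phi(k,\Id)+1\ge\rho(k)/49$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $K:=N(k+1)$, and let $L_n$ be the number $L$ for the bounds $t(0),\dots,t(n-1)$. For $\ell>0$ we have $L_n\ge\ell$ if and only if $\sum_{i<n}\min\{t(i),\ell\}\ge\ell^2$.

$(i)$ Run the method from the proof of Theorem~\ref{t:general}$(iv)$ with $1,2,4,\dots$ rounds in succession, each time starting from $u$. As $t$ is nondecreasing, this respects the bounds on the step sizes. Let $x_0:=u$, and let $x_n$ be the output of the last completed run. That run has $m>n/4$ rounds. If $n\ge4\rho(k)$, then $L_m\ge K$, and so $r(x_n)\le N/K$.

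$(ii)$ Let $n:=\Phi(k,\Id)+1$. One of $x_0,\dots,x_n$ always has residual at most $N/K$. Theorem~\ref{t:lower} and \eqref{e:L} therefore give $K\le7L_n$. Since $t$ is nondecreasing,
\[
\sum_{i<49n}\min\{t(i),K\}\ge49\sum_{i<n}\min\{t(i),K/7\}\ge K^2.\qedhere
\]
\end{proof}

For example, if $t(i)=\lceil(i+1)^p\rceil$ with $0\le p\le1$, the optimal order is $k^{2/(1+p)}$. In general $\rho$ is quadratic if $t$ is bounded, and $\rho(k)=o(k^2)$ otherwise. For \eqref{MAR} the best order is quadratic in both cases, as the next proposition shows. Its first part is the classical example of two lines, and its second part follows the technique of \cite{SS,LP}.

\begin{proposition}
Let $(y_n)$ be generated by \eqref{MAR} with $y_0=u$.
\begin{enumerate}[$(i)$]
\item For every choice of the parameters and every $n\ge1$, there are affine $\A,\B$ with $\dist(u,S)=N$ such that $\max\{\norm{y_m-J^\A y_m},\norm{y_m-J^\B y_m}\}\ge N/\sqrt{3(n+1)}$ for all $m\le n$.
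\item Let $\beta_n=\mu_n=1$, $\alpha_n=\frac2{2n+3}$ and $\lambda_n=\frac2{2n+4}$. If $\dist(u,S)\le N$, then $\max\{\norm{y_m-J^\A y_m},\norm{y_m-J^\B y_m}\}\le8N/\sqrt{m+2}$ for all $m\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Translate so that $\norm u=N$. Take the normal cones of two lines through $0$ at an angle $\vartheta$ with $\sin^2\vartheta=\frac1{n+1}$, where the line for $\B$ contains $u$. All resolvents are projections. By induction, $y_m$ lies on one of the two rays enclosing this angle, and $\norm{y_m}\ge N\cos^m\vartheta$. Its distance to the other line is at least $N\cos^n\vartheta\sin\vartheta\ge N/\sqrt{3(n+1)}$.

$(ii)$ Write $y_{m+1}=J_mv_m$, where $J_m$ is alternately $J^\A$ and $J^\B$, and $v_m:=y_m+\frac2{m+3}(u-y_m)$. Let $q\in S$ with $\norm{u-q}\le N$. Then $\norm{y_m-q}\le N$ for all $m$, and $\delta_m:=\norm{y_{m+2}-y_m}$ satisfies
\[
\delta_0\le2N,\qquad\delta_{m+1}\le\frac{m+3}{m+5}\delta_m+\frac{8N}{(m+3)(m+5)}.
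\]
By induction, $\delta_m\le11N/(m+3)$. Firm nonexpansiveness and convexity of the squared norm give
\[
\norm{v_m-y_{m+1}}^2\le\norm{y_m-q}^2-\norm{y_{m+1}-q}^2+\frac{2N^2}{m+3}.
\]
Adding this for $m$ and $m+1$, we get $\norm{v_m-y_{m+1}}^2+\norm{v_{m+1}-y_{m+2}}^2\le26N^2/(m+3)$. Since $J_m$ and $\Id-J_{m+1}$ are nonexpansive,
\[
\norm{y_{m+1}-J_my_{m+1}}\le\norm{v_m-y_{m+1}},\qquad\norm{y_{m+1}-J_{m+1}y_{m+1}}\le\norm{v_{m+1}-y_{m+2}}+\frac{4N}{m+4}.
\]
Both right sides are at most $8N/\sqrt{m+3}$.
\end{proof}

\section{Final remarks}\label{s:final}

We can now say how far the quasi-rates of \cite{DP} can be improved. For suitable parameters they can be replaced by a quadratic rate. No choice of parameters gives \eqref{MAR} a uniform subquadratic quasi-rate, even for $f=\Id$. If $t$ is bounded, no deterministic method has one either. If $t$ is unbounded, the quadratic order is a limitation of \eqref{MAR} itself, and the iteration of Corollary~\ref{c:rate} has the best possible order.

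The exact constants refer to the residual $r$. For the maximum of the two residuals they determine the optimum within a factor $\sqrt2$. The lower bounds concern deterministic methods and use a dimension that grows linearly with $n$. We make no claim about the optimality of the rates of metastability in \cite{DP}.

For general operators we have not found the exact value beyond the threshold in Theorem~\ref{t:general}$(i)$, nor for arbitrary bounds $t_k$. The only place where affine operators are treated differently is the sign of the terms in \eqref{e:star}. Whether formula \eqref{e:formula} remains valid for all maximal monotone operators is left open.

\end{document}
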